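# Update Less, but Not on a Timetable: Layer Dropping Needs a Coin or a Branch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drop-Muon saves computation by differentiating a random subset of layers at each step, so that a layer with smoothness constant $L_i$ needs $O(L_i\Delta/\varepsilon^2)$ gradients rather than $O(L_{\max}\Delta/\varepsilon^2)$. We ask whether a fixed schedule can do the same. It cannot, for any deterministic optimizer that depends continuously on what it observes. Under the smoothness assumption used to analyze Drop-Muon, every layer must then be differentiated $\Omega(L_{\max}\Delta/\varepsilon^2)$ times, so full-network training is optimal up to a constant. If negative curvature is at most $\rho\ge1$ times the positive curvature bound, the optimal count is
$$\Theta\big(\min\{L_{\max},\sqrt{\rho L_iL_{\max}}\}\,\Delta/\varepsilon^2\big),$$
for all layers simultaneously and in arbitrary norms. The lower bound uses Brouwer's theorem to build a loss whose gradient in one layer vanishes whenever that layer is inspected. Both hypotheses matter: a hard threshold restores the saving up to a logarithm, and for dependent random schedules we characterize the worst-case time of Drop-Muon by the conditional sampling probabilities.

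## 1 Introduction

Backpropagation makes late layers cheaper to differentiate than early ones, and many training procedures therefore visit some layers less often than others. Progressive training (Karras et al., 2018), FreezeOut (Brock et al., 2017) and periodic refreshing of a frozen prefix (Pinto Neto, 2026) decide the visits in advance. The theory that explains the savings samples them at random. Szlendak et al. (2024) introduced Randomized Progressive Training (RPT) as an analyzable proxy for the deterministic procedure. Gruntkowska et al. (2025) extended it to Muon-type updates (Jordan et al., 2024) under the name Drop-Muon. They showed that its cost bound beats that of full-network training unless the first layer has the largest smoothness constant.

It is natural to expect that updating a layer every $m$ steps works as well as updating it with probability $1/m$. Our question is whether this is true:

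<p align="center"><i>Does the saving come from updating less, or from updating unpredictably?</i></p>

We show that for continuous optimizers, unpredictability accounts for the whole worst-case saving under the assumption of Gruntkowska et al. Under two-sided smoothness, a fixed schedule retains exactly the square root of each layer's saving.

### 1.1 Background

The parameters are $X=[X_1,\dots,X_b]$. Layer $X_i$ lies in a matrix space $\mathcal X_i$ with the trace inner product, an arbitrary norm $\|\cdot\|_{(i)}$ and its dual $\|\cdot\|_{(i)\star}$. Given $L_1,\dots,L_b>0$, with extremes $L_{\min}$ and $L_{\max}$, put
$$\|\Gamma\|_L^2=\sum_i L_i\|\Gamma_i\|_{(i)}^2,\qquad \|G\|_\star^2=\sum_i\|G_i\|_{(i)\star}^2 .$$

For $\rho\in[1,\infty]$, let $\mathcal F_\rho$ be the class of continuously differentiable $f$ with $f(0)-\inf f\le\Delta$ and
$$-\frac\rho2\|\Gamma\|_L^2\ \le\ f(X+\Gamma)-f(X)-\langle\nabla f(X),\Gamma\rangle\ \le\ \frac12\|\Gamma\|_L^2\qquad\text{for all }X,\Gamma. \tag{1}$$
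For $\rho=\infty$ the left inequality is dropped. This is the layer-wise smoothness of Gruntkowska et al. (2025, Assumption 4.2) with $L^0_{i,S}=L_i$. The case $\rho=1$ is two-sided smoothness.

Runs start at $X^0=0$. A run of $K$ steps *succeeds* if $\|\nabla f(X^k)\|_\star\le\varepsilon$ for some $k\le K$. We write $T=\Delta/\varepsilon^2$ and assume throughout that
$$L_{\min}T\ge300 .$$
Since $\|\nabla_if(0)\|_{(i)\star}^2\le 2L_i\Delta$, this only excludes layers that are nearly stationary for free.

## 2 The Algorithms

A *schedule* is a sequence of nonempty sets $S^0,\dots,S^{K-1}\subseteq[b]$. Layer $i$ is *read* at step $k$ if $i\in S^k$, and $N_i$ is its number of reads. Let $M^\sharp\in\arg\max_Z\{\langle M,Z\rangle-\frac12\|Z\|^2\}$ be the sharp operator, selected so that $(tM)^\sharp=tM^\sharp$ for $t\ge0$.

> **Algorithm 1** (exact-gradient Drop-Muon with an arbitrary schedule). For $k=0,\dots,K-1$, set
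> $$X_i^{k+1}=X_i^k-\tfrac1{L_i}\big(\nabla_if(X^k)\big)^\sharp\quad(i\in S^k),\qquad X_i^{k+1}=X_i^k\quad(i\notin S^k).$$

Our main lower bound covers a much larger family. A *fixed-schedule method* consists of a deterministic schedule and maps $\mathcal A_k$ with
$$X^{k+1}=\mathcal A_k\Big(\big(f(X^t),\,(\nabla_if(X^t))_{i\in S^t}\big)_{t\le k}\Big).$$
It sees every loss value, has unlimited memory, and may move any layer at any step.

We need only a weak form of continuity. For a layer $j$ and a nonzero $V\in\mathcal X_j$, consider the *ray histories*: those in which every observed gradient of layer $j$ is a positive multiple of $V$ and every other observed gradient is zero. The method is **continuous** if, for each $j$ and $V$, every $\mathcal A_k$ is continuous on these histories.

This includes all methods with continuous maps $\mathcal A_k$, such as momentum methods and Adam, with any stepsize schedule, clipping or weight decay. It also includes Algorithm 1, sign descent, and Muon with exact or Newton–Schulz orthogonalization. It excludes rules that branch on a comparison, such as hard thresholding or backtracking.

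## 3 Cost Model

Following Gruntkowska et al. (2025), a step with active set $S$ costs
$$c_{\rm ov}+\sum_{i\ge\min S}c_i+\sum_{i\in S}c_i^\sharp .$$
The terms are a fixed overhead, the truncated forward and backward passes, and the updates. For $n\in\mathbb R_+^b$, define
$$\mathcal C(n)=c_{\rm ov}\max_in_i+\sum_ic_i\max_{l\le i}n_l+\sum_ic_i^\sharp n_i .$$
Counting the steps that incur each term shows that a schedule costs at least $\mathcal C(N_1,\dots,N_b)$. Equality holds if the sets $\{k:i\in S^k\}$ form a chain under inclusion.

There are two benchmarks. Full-network training costs $O(\mathcal C(L_{\max}\mathbf 1)T)$. Alternatively, sample $S^k=\{i:L_i\ge\theta_kL_{\max}\}$ with independent uniform $\theta_k\in(0,1)$. This is RPT when $L_1\le\dots\le L_b$. It reads layer $i$ with probability $L_i/L_{\max}$, and by Gruntkowska et al. (2025, Theorem D.1),
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(X^k)\|_\star^2\le\frac{2L_{\max}\Delta}{K}\qquad\text{for }f\in\mathcal F_\infty .$$
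Its expected cost is therefore $O(\mathcal C(L)T)$. The corresponding quantity for fixed schedules turns out to be
$$\Lambda_i=\min\big\{L_{\max},\ \sqrt{\rho L_iL_{\max}}\big\}.$$

> With a fixed schedule and continuous updates, the price of layer $i$ is $\Lambda_i$ rather than $L_i$.

Our **contributions** are the following.

1. **A lower bound for all continuous optimizers.** Layer $i$ must be read $\Omega(\Lambda_iT)$ times, however often the other layers are read (Theorem 4.1).

2. **A matching schedule.** Power-of-two periods attain this count for all layers at once (Theorem 4.2). This determines the optimal cost for every choice of cost parameters (Corollary 4.3).

3. **The role of continuity.** With a hard threshold, a fixed schedule attains $O(L_iT)$ reads up to a logarithmic factor (Theorem 4.4).

4. **The role of randomness.** For any law of the schedule, the worst-case time of Algorithm 1 is governed by its conditional inclusion probabilities (Theorem 4.5).

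## 4 Training on a Schedule

All proofs are in the Appendix.

### 4.1 Iteration Complexity – Fixed Schedules

> **Theorem 4.1.** Let $\rho\in[1,\infty]$, and consider a continuous fixed-schedule method with $K$ steps. Suppose some layer $i$ with $\dim\mathcal X_i\ge K+2$ has
> $$N_i\le\frac{\Lambda_iT}{700}.$$
> Then there is $f\in\mathcal F_\rho$ such that $\|\nabla f(X^k)\|_\star>\varepsilon$ for all $k\le K$.

The hard function depends on just two linear forms, $x$ in layer $i$ and $y$ in a layer with constant $L_{\max}$. Along $x=0$ it is steep in the $x$ direction, except on a few short intervals of $y$, where it is steep in the $y$ direction instead. Each interval uses up $O(\varepsilon^2/\Lambda_i)$ of the gap $\Delta$.

We want the method to stand at the center of such an interval whenever it reads layer $i$. The positions of the intervals influence the trajectory, and the trajectory dictates where the intervals should be. Brouwer's theorem resolves this circularity.

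The bound does not rely on extreme negative curvature. For every $\rho$, the hard function also satisfies two-sided smoothness with the global constant $L_{\max}$. The dimension condition only serves to hide one direction, and for Algorithm 1, dimension three is enough. The theorem also applies to subset-dependent constants $L^0_{i,S}$, with $L_i=\min_{S\ni i}L^0_{i,S}$.

> **Theorem 4.2.** Let $m_i$ be the largest power of two not exceeding $L_{\max}/\Lambda_i$, and let $S^k=\{i:m_i\text{ divides }k\}$. For every $f\in\mathcal F_\rho$, Algorithm 1 satisfies
> $$\frac1K\sum_{k<K}\|\nabla f(X^k)\|_\star^2\le\frac{16L_{\max}\Delta}{K}.$$
> In particular, it succeeds with $K=\lceil16L_{\max}T\rceil$ and $N_i\le33\Lambda_iT$ for every $i$.

Thus, for $\rho=1$, a layer that random sampling updates with probability $1/m$ must be updated about once every $\sqrt m$ steps on average by a fixed schedule.

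#### 4.1.1 Cost Optimization

The function $\mathcal C$ is monotone and positively homogeneous, and the read times in Theorem 4.2 form a chain. The two theorems therefore give the following.

> **Corollary 4.3.** Every continuous fixed-schedule method that succeeds on all of $\mathcal F_\rho$, with layers of dimension at least $K+2$, costs at least $\mathcal C(\Lambda)T/700$. Algorithm 1 succeeds at cost at most $33\,\mathcal C(\Lambda)T$.

For $\rho=\infty$ we have $\Lambda=L_{\max}\mathbf 1$. Hence **full-network training is optimal among continuous fixed-schedule methods, up to a universal constant, for all $L_i$ and all costs**. In particular, deterministic progressive training cannot inherit the guarantee of its randomized proxy.

For example, take $L=(1,M)$ with $M\ge1$, $c_1=1$, $c_2=1/M$, and all other costs zero.

| Method | Cost divided by $T$ |
|---|---|
| Full-network training | $\Theta(M)$ |
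| Best continuous fixed-schedule method, $\rho=\infty$ | $\Theta(M)$ |
| Best continuous fixed-schedule method, $\rho=1$ | $\Theta(\sqrt M)$ |
| Drop-Muon with independent sampling | $O(1)$ |

### 4.2 Iteration Complexity – Discontinuous Updates

Let $\mu_i$ be the largest power of two not exceeding $L_{\max}/L_i$. Group layers with equal $\mu_i$ into classes. The number $g$ of classes is at most $\min\{b,\,1+\log_2(L_{\max}/L_{\min})\}$.

> **Theorem 4.4.** Use the fixed schedule $S^k=\{i:\mu_i\text{ divides }k\}$. When a class $I$ is read, apply the step of Algorithm 1 to it if
> $$\sum_{i\in I}\|\nabla_if(X^k)\|_{(i)\star}^2>\varepsilon^2/g,$$
> and otherwise leave it unchanged. This method succeeds on all of $\mathcal F_\infty$ with $K=\lfloor2gL_{\max}T\rfloor$ and $N_i\le4gL_iT+1$ for every $i$.

The threshold lets frequently read layers stop and wait for the others. If it is replaced by a continuous ramp, however steep, Theorem 4.1 applies again.

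### 4.3 Iteration Complexity – Dependent Random Schedules

Now let the schedule be any random process whose law does not depend on $f$. Define
$$Q_i^k=\mathbb P(i\in S^k\mid S^0,\dots,S^{k-1}),\qquad A=\sum_{k<K}\min_i\frac{Q_i^k}{L_i}.$$
The clock $A$ advances only at steps where every layer has a chance of being read, given the past.

> **Theorem 4.5.** Run Algorithm 1 with such a schedule.
>
> (i) For every $f\in\mathcal F_\infty$ and $t>0$, we have $\mathbb P(\text{failure},\ A\ge tT)\le2/t$.
>
> (ii) Suppose each layer has sufficiently many rows and carries the Euclidean or the spectral norm, the latter with the compact-SVD sharp operator. Then there is $f\in\mathcal F_\infty$ with
> $$\mathbb P(\text{success})\le16\,\mathbb E[A]/T,\qquad \mathbb P(\text{success},\ A\le tT)\le16t\quad\text{for all }t>0 .$$

So in the worst case, success occurs when the clock reaches order $T$. Having the right marginal probabilities is not enough.

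> **Corollary 4.6.** In the setting of (ii), suppose Algorithm 1 succeeds with probability at least $1/2$ on every $f\in\mathcal F_\infty$.
>
> (a) If the active set is resampled only at multiples of $h$, and $h$ divides $K$, then $\mathbb E[N_i]\ge\frac T{64}\min\{hL_i,L_{\max}\}$.
>
> (b) If $\mathbb E[N_i]\le L_{\max}T/64$, then the schedule has entropy at least $\frac{L_iT}{64}\log_2(L_{\max}/L_i)$ bits.

Part (a) prices the practice of holding a sampled set for several steps. This is used in LISA (Pan et al., 2024) and suggested by Gruntkowska et al. as a way to reduce overhead.

Part (b) is tight for two layers with $M=L_2/L_1\ge2$. There, independent sampling uses $O(L_2T)$ coins of entropy at most $\log_2(eM)/M$ each. Any saving beyond a constant factor thus needs, up to a constant, all the randomness that independent sampling uses.

## 5 Prior Work on Update Schedules

The closest results are the upper bounds of Szlendak et al. (2024) and Gruntkowska et al. (2025). Both build on randomized coordinate descent (Nesterov, 2012) and assume independent sampling.

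Cyclic and random orders have long been compared for particular algorithms. Powell (1973) showed that cyclic exact minimization can fail on nonconvex functions. Sun and Ye (2021) proved a gap that grows with the number of coordinates on convex quadratics. Kamri et al. (2025) used numerical performance estimation to compare short fixed sequences with random sampling in an accelerated convex method. Cai et al. (2023) gave nonconvex rates for cyclic sweeps that visit all blocks equally often, and our proof of Theorem 4.2 follows their strategy of bounding gradient drift by descent.

Our separation concerns unequal frequencies. It is unbounded already for two layers, is tight, and holds for all continuous update rules. We know of no earlier result with this scope.

Several ideas in the proofs have precedents. Choosing a hidden direction orthogonal to all queries is the resisting-oracle technique (Nemirovski and Yudin, 1983; Carmon et al., 2020). Topological obstructions to computing without branches appear in Smale (1987) and Lamport (2012). Kakade and Foster (2008) use a fixed point to pass continuous calibration tests deterministically, which is analogous to our adversary. Building worst-case functions from envelopes of quadratics is familiar from smooth interpolation (Taylor et al., 2017).

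## 6 Discussion

Our results are worst-case statements about exact gradients. Minibatch noise is itself a source of randomness, so they do not contradict experiments in which periodic and random schedules perform alike (Pinto Neto, 2026).

Three questions remain open. We have not determined the optimal cost for general subset-dependent constants, where we prove only a lower bound. We do not know whether the factor $g$ in Theorem 4.4 is necessary. Finally, Theorem 4.5 and Corollary 4.6 concern Algorithm 1 rather than all continuous methods.

## References

- A. Brock, T. Lim, J. M. Ritchie, N. Weston. FreezeOut: Accelerate training by progressively freezing layers. arXiv:1706.04983, 2017.
- X. Cai, C. Song, S. J. Wright, J. Diakonikolas. Cyclic block coordinate descent with variance reduction for composite nonconvex optimization. *ICML*, 2023.
- Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
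- K. Gruntkowska, Y. Maziane, Z. Qu, P. Richtárik. Drop-Muon: Update less, converge faster. arXiv:2510.02239, 2025.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- S. M. Kakade, D. P. Foster. Deterministic calibration and Nash equilibrium. *J. Comput. Syst. Sci.*, 2008.
- Y. Kamri, F. Glineur, J. M. Hendrickx, I. Necoara. On the worst-case analysis of cyclic block coordinate descent type algorithms. arXiv:2507.16675, 2025.
- T. Karras, T. Aila, S. Laine, J. Lehtinen. Progressive growing of GANs for improved quality, stability, and variation. *ICLR*, 2018.
- L. Lamport. Buridan's principle. *Found. Phys.*, 2012.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.
- R. Pan et al. LISA: Layerwise importance sampling for memory-efficient large language model fine-tuning. *NeurIPS*, 2024.
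- O. Pinto Neto. Partial backpropagation for efficient neural network training and adaptation. arXiv:2612.11777, 2026.
- M. J. D. Powell. On search directions for minimization algorithms. *Math. Program.*, 1973.
- S. Smale. On the topology of algorithms, I. *J. Complexity*, 1987.
- R. Sun, Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021.
- R. Szlendak, E. Gasanov, P. Richtárik. Understanding progressive training through the framework of randomized coordinate descent. *AISTATS*, 2024.
- A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

# Appendix

## A Lower Bound – Fixed Schedules

### A.1 The Hard Family

> **Lemma A.1.** Let $0<\ell\le\bar L$, $1\le\varrho\le\bar L/\ell$ and $\Lambda=\sqrt{\varrho\ell\bar L}$. For each $Y\in\mathbb R^N$ there is a $C^1$ function $F_Y(x,y)$ on $\mathbb R^2$ with the following properties, where $\phi_Y(y)=F_Y(0,y)$ and $a_Y(y)=-\partial_xF_Y(0,y)$.
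>
> (a) $\phi_Y(y)$ and $\phi_Y'(y)$ are jointly continuous in $(Y,y)$. Moreover, $\phi_Y(0)=0$, $|\phi_Y|\le(7N+2)/\Lambda$ and $e^{-\Lambda|y|}\le-\phi_Y'(y)\le1$.
>
> (b) $0\le a_Y\le1$, $a_Y(Y_n)=0$ for all $n$, and $\max\{a_Y(y),-\phi_Y'(y)\}=1$ for all $y$.
>
> (c) $\inf F_Y\ge-(7N+2)/\Lambda-1/\ell$.
>
> (d) At every point, the first-order Taylor remainder of $F_Y$ for an increment $(\alpha,\beta)$ lies between $-2(\varrho\ell\alpha^2+\bar L\beta^2)$ and $2(\ell\alpha^2+\bar L\beta^2)$.

*Proof.* Put $r=1/\Lambda$ and $s=1/(\varrho\ell)$, so that
$$1/r\le\bar L,\qquad s/r^2=\bar L,\qquad s\ell\le1 .$$
Let $d(y)=\min_n|y-Y_n|$, with $d\equiv\infty$ if $N=0$. Write $[t]$ for the projection of $t$ onto $[0,1]$. Define $\phi$ and $a$ by $\phi(0)=0$ and
$$\phi'(y)=-\max\big\{[4-d(y)/r],\ e^{-|y|/r}\big\},\qquad a(y)=\frac1{2r}\int_{y-r}^{y+r}[d(t)/r-1]\,dt .$$

Each $Y_n$ contributes at most $7r$ to $\int|\phi'|$, and the exponential contributes at most $2r$. So $\phi$ has the properties in (a).

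We have $a(Y_n)=0$. If $d(y)\ge3r$ then $a(y)=1$, and if $d(y)\le3r$ then $\phi'(y)=-1$. So $a$ has the properties in (b). Since $d$ is 1-Lipschitz, $\phi'$ and $a'$ are Lipschitz, with
$$|\phi''|\le1/r,\qquad|a'|\le1/(2r),\qquad|a''|\le1/r^2\quad\text{a.e.}$$

Let $\psi$ be the even function with $\psi(0)=0$ and
$$\psi'(u)=-u/s\quad(0\le u\le s),\qquad\psi'(u)=\min\{0,-1+\ell(u-s)\}\quad(u\ge s).$$
Then $|\psi'|\le1$, $\psi\ge-s/2-1/(2\ell)\ge-1/\ell$, and $-1/s\le\psi''\le\ell$ a.e. Set
$$F_Y(x,y)=\phi(y)+\psi\big(x+sa(y)\big)+\tfrac s2a(y)^2 .$$
Because $0\le sa(y)\le s$, we get $F_Y(0,y)=\phi(y)$ and $\partial_xF_Y(0,y)=-a(y)$. This proves (a) and (b). The lower bounds on $\phi$ and $\psi$ give (c).

For (d), restrict $F_Y$ to a line with direction $(\alpha,\beta)$. The restriction has a Lipschitz derivative, and almost everywhere its second derivative equals
$$\psi''\cdot(\alpha+sa'\beta)^2+\beta^2\big(\phi''+s\psi'a''+s(a')^2+saa''\big).$$
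On the set where the argument of $\psi$ is at a breakpoint, $\alpha+sa'\beta=0$ almost everywhere, so the value assigned to $\psi''$ there is irrelevant.

The last bracket has absolute value at most $1/r+\frac94s/r^2\le\frac{13}4\bar L$. Also,
$$(\alpha+sa'\beta)^2\le2\alpha^2+\tfrac12s\bar L\beta^2 .$$
The second derivative therefore lies between $-2\varrho\ell\alpha^2-\frac{15}4\bar L\beta^2$ and $2\ell\alpha^2+\frac{15}4\bar L\beta^2$. Integrating twice proves (d). ∎

### A.2 Proof of Theorem 4.1

Choose $j$ with $L_j=L_{\max}$, allowing $j=i$. Apply Lemma A.1 with
$$\ell=L_i,\qquad\bar L=L_{\max},\qquad\varrho=\min\{\rho,L_{\max}/L_i\},\qquad N=N_i,$$
so that $\Lambda=\Lambda_i$. Fix $V,W\in\mathcal X_j$ with $\|V\|_{(j)\star}=\|W\|_{(j)}=\langle V,W\rangle=1$, and put $y(X)=\langle V,X_j\rangle/(20\varepsilon)$.

**Step 1: an auxiliary run.** For $Y\in\mathbb R^N$, let $X^k(Y)$ be the iterates of the method on the function $X\mapsto50\varepsilon^2\phi_Y(y(X))$. The gradient of this function is $\frac52\varepsilon\,\phi_Y'(y(X))V$ in layer $j$ and zero elsewhere. So every history is a ray history for $-V$.

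We claim that each $X^k(Y)$ is a continuous and bounded function of $Y$. This is clear for $k=0$. Suppose it holds up to step $k$, and choose $B$ with $|y(X^t(Y))|\le B$ for all $t\le k$ and all $Y$.

By Lemma A.1(a), the history through step $k$ depends continuously on $Y$. Its function values lie in a fixed bounded interval, and the coefficients $-\phi_Y'$ lie in $[e^{-\Lambda B},1]$. It therefore stays in a compact set of ray histories. Continuity of $\mathcal A_k$ proves the claim for $k+1$.

**Step 2: the fixed point.** Let $k_1,\dots,k_N$ be the steps at which layer $i$ is read. The map
$$Y\mapsto\big(y(X^{k_1}(Y)),\dots,y(X^{k_N}(Y))\big)$$
is continuous and sends $\mathbb R^N$ into some cube. By Brouwer's theorem it has a fixed point $Y$ in that cube; for $N=0$ there is nothing to choose. Fix this $Y$ and write $X^k=X^k(Y)$. Lemma A.1(b) gives
$$a_Y(y(X^k))=0\qquad\text{whenever }i\in S^k. \tag{2}$$

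**Step 3: the hidden direction.** Since $\dim\mathcal X_i\ge K+2$, there is $U\in\mathcal X_i$ with $\|U\|_{(i)\star}=1$ that is orthogonal to $X_i^1,\dots,X_i^K$, and also to $W$ if $i=j$. Define
$$f(X)=50\varepsilon^2\,F_Y\Big(\frac{\langle U,X_i\rangle}{20\varepsilon},\ y(X)\Big).$$

Put $a_k=a_Y(y(X^k))$ and $p_k=-\phi_Y'(y(X^k))$. Viewing $U$ and $V$ as elements of the product space, we have
$$f(X^k)=50\varepsilon^2\phi_Y(y(X^k)),\qquad\nabla f(X^k)=-\tfrac52\varepsilon\,(a_kU+p_kV).$$
If $i\notin S^k$, the term $a_kU$ is not observed. If $i\in S^k$, it vanishes by (2). By induction, the method sees the same data on $f$ as in the auxiliary run, and so produces the same iterates.

**Step 4: no iterate is stationary.** By Lemma A.1(b), $\max\{a_k,p_k\}=1$. If $i\ne j$, then $\|a_kU+p_kV\|_\star\ge1$. If $i=j$, this norm is at least $p_k$, by pairing with $W$, and at least $a_k-p_k$, by the triangle inequality. It is therefore at least $1/2$. In both cases $\|\nabla f(X^k)\|_\star\ge\frac54\varepsilon$.

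**Step 5: membership in $\mathcal F_\rho$.** An increment $\Gamma$ changes the arguments of $F_Y$ by $(\alpha,\beta)$, where
$$|\alpha|\le\frac{\|\Gamma_i\|_{(i)}}{20\varepsilon},\qquad|\beta|\le\frac{\|\Gamma_j\|_{(j)}}{20\varepsilon}.$$
By Lemma A.1(d), the Taylor remainder of $f$ is at most
$$\tfrac14\big(L_i\|\Gamma_i\|_{(i)}^2+L_j\|\Gamma_j\|_{(j)}^2\big)\le\tfrac12\|\Gamma\|_L^2 .$$
It is at least
$$-\tfrac14\big(\varrho L_i\|\Gamma_i\|_{(i)}^2+L_j\|\Gamma_j\|_{(j)}^2\big)\ge-\tfrac\varrho2\|\Gamma\|_L^2 .$$
This proves (1). Finally, Lemma A.1(c) and $\Lambda_i\ge L_i$ give
$$f(0)-\inf f\le\frac{350N\varepsilon^2}{\Lambda_i}+\frac{150\varepsilon^2}{L_i}\le\frac\Delta2+\frac\Delta2 .\qquad∎$$

**Remark A.2.** Since $\varrho L_i\le L_{\max}$, Step 5 also bounds the absolute value of the remainder by $\frac{L_{\max}}2\sum_l\|\Gamma_l\|_{(l)}^2$. This is the global two-sided smoothness claimed in Section 4.1. For Algorithm 1, the vectors $X_i^k$ in the auxiliary run lie on one line through the origin, so Step 3 needs only $\dim\mathcal X_i\ge3$.

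## B Convergence Results – Fixed Schedules

Write $G_i^k=\nabla_if(X^k)$, and let $|G_i|$ abbreviate $\|G_i\|_{(i)\star}$.

*Proof of Theorem 4.2.* For $k<K$, let $\tau=m_i\lfloor k/m_i\rfloor$ be the latest read of layer $i$ at or before step $k$. By the triangle and Cauchy–Schwarz inequalities,
$$|G_i^k|^2\le2|G_i^\tau|^2+2(m_i-1)\sum_{t=\tau}^{k-1}|G_i^{t+1}-G_i^t|^2 .$$
Summing over $k$ gives
$$\sum_{k<K}|G_i^k|^2\le2m_i\sum_{k:\,i\in S^k}|G_i^k|^2+2(m_i-1)^2\sum_{t<K}|G_i^{t+1}-G_i^t|^2 . \tag{3}$$

Since $\Lambda_i\ge L_i$, we have $m_i\le L_{\max}/L_i$. By (4) in Lemma D.1, the first terms on the right of (3), summed over $i$, are at most $4L_{\max}\Delta$.

If $m_i=1$, the second term vanishes. If $m_i>1$, then $\rho<\infty$ and $\Lambda_i^2=\rho L_iL_{\max}$, so $m_i^2\le L_{\max}/(\rho L_i)$. By (5), the second terms sum to at most
$$\frac{2L_{\max}}\rho\cdot6\rho\Delta=12L_{\max}\Delta .$$
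This proves the rate.

For the read counts, $1/m_i<2\Lambda_i/L_{\max}$. Hence $N_i=\lceil K/m_i\rceil\le32\Lambda_iT+2\le33\Lambda_iT$. ∎

*Proof of Theorem 4.4.* Let the method run forever, and write $\mu_I$ for the period of class $I$. Since $1/L_i\ge\mu_I/L_{\max}$ for $i\in I$, inequality (4) shows that each update of $I$ contributes at least $\mu_I\varepsilon^2/(2gL_{\max})$ to the decrease of $f$. The sum of $\mu_I$ over all class updates is therefore at most $2gL_{\max}T$.

Suppose $\|\nabla f(X^k)\|_\star>\varepsilon$. Some class then exceeds the threshold at $X^k$, so an update occurs at some step $t\ge k$. Take the first such $t$, and a class $I$ updated at that step.

We have $X^k=\dots=X^t$, so $I$ would have been updated at any earlier read in $[k,t)$. Hence there was no such read, and $t-k<\mu_I$. Charge $k$ to this update.

Each update of $I$ receives at most $\mu_I$ charges. So at most $\lfloor2gL_{\max}T\rfloor=K$ iterates are nonstationary, and one of $X^0,\dots,X^K$ is stationary. Finally, $N_i=\lceil K/\mu_i\rceil\le4gL_iT+1$. ∎

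## C Convergence Results – Dependent Random Schedules

*Proof of Theorem 4.5(i).* The iterate $X^k$ is determined by $S^0,\dots,S^{k-1}$. Taking conditional expectations in (4) and summing gives
$$2\Delta\ge\mathbb E\sum_{k<K}\sum_i\frac{Q_i^k}{L_i}|G_i^k|^2\ge\varepsilon^2\,\mathbb E[A\,\mathbb 1_{\rm failure}]\ge t\Delta\,\mathbb P(\text{failure},A\ge tT).\qquad∎$$

*Proof of Theorem 4.5(ii).* The function will record the history of the schedule. After each history, it puts a large gradient in the layer that minimizes $Q_i^k/L_i$.

**Step 1: coordinates.** A *node* is a history $v=(S^0,\dots,S^{k-1})$ of positive probability, with $0\le k\le K$. Let $i(v)$ minimize $Q_i^k/L_i$ after this history; for $k=K$, choose it arbitrarily.

For each pair $e=(v,i)$, reserve a separate entry $x_e$ in the first column of $X_i$, and put $L_e=L_i$. Set $g_e=2\varepsilon$ if $i=i(v)$, and $g_e=\eta$ otherwise. Here $\eta>0$ is chosen so that $(K+1)b\eta^2/L_{\min}\le\Delta/4$.

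For $v=(S^0,\dots,S^{k-1})$, define
$$M(v)=\big\{((S^0,\dots,S^{t-1}),i):t<k,\ i\in S^t\big\},\qquad D(v)=\sum_{e\in M(v)}g_e^2/L_e .$$
Distinct nodes have distinct sets $M(v)$, because active sets are nonempty. Let $\mathcal V=\{v:D(v)\le\Delta/2\}$. This set contains the empty history and is closed under taking prefixes.

**Step 2: the function.** Put $\pi_e=g_e^2/(8L_e)$, $\nu=\min_e\pi_e$, and
$$h_e(x)=g_ex+\tfrac{L_e}4x^2+\pi_e,\qquad\hat h_e(x)=g_ex+\tfrac{L_e}2x^2 .$$
For $v\in\mathcal V$, let
$$P_v(X)=\sum_{e\in M(v)}h_e(x_e)+\sum_{i=1}^b\hat h_{(v,i)}(x_{(v,i)}).$$
Define $f$ by minimizing over probability vectors $\lambda$ on $\mathcal V$:
$$f(X)=\min_\lambda\Big\{\sum_v\lambda_vP_v(X)+\frac\nu2\|\lambda\|_2^2\Big\}.$$

The minimizer $\lambda(X)$ is unique and continuous in $X$. By Danskin's theorem, $f$ is $C^1$ with $\nabla f=\sum_v\lambda_v(X)\nabla P_v$.

The Euclidean norm of a column is at most the spectral norm of the matrix, so each $P_v$ satisfies the right inequality in (1). Using $\lambda(X)$ as a feasible choice at $X+\Gamma$ shows that $f$ satisfies it too.

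**Step 3: one piece is active at a time.** Let $J_e=[-2g_e/L_e,-g_e/L_e]$. Say that $X$ has *type* $w$ if $x_e\in J_e$ for $e\in M(w)$ and all other entries vanish.

On $J_e$ we have $h_e\le-5\pi_e$ and $\hat h_e\ge-4\pi_e$, so $h_e\le\min\{\hat h_e,0\}-\pi_e$. At zero, $h_e=\pi_e$ and $\hat h_e=0$. Compare the pieces coordinate by coordinate at a point of type $w\in\mathcal V$. For $v\ne w$ this gives
$$P_v(X)-P_w(X)\ge\sum_{e\in M(v)\triangle M(w)}\pi_e\ge\nu .$$
Thus $\lambda(X)$ is concentrated on $w$, and $\nabla f(X)=\nabla P_w(X)$. Its entry $(w,i(w))$ equals $2\varepsilon$, so $X$ is not stationary.

The origin has the type of the empty history, so $f(0)=\nu/2$. Also $h_e\ge-g_e^2/L_e$ and $\hat h_e\ge-g_e^2/(2L_e)$ everywhere, and $\nu\le\varepsilon^2/(2L_{\min})$. Therefore
$$f(0)-\inf f\le\frac\nu2+\frac\Delta2+\frac{2\varepsilon^2}{L_{\min}}+\frac\Delta8\le\Delta ,$$
and $f\in\mathcal F_\infty$.

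**Step 4: the run follows its history.** Each layer gradient is supported on one column, so the sharp operator fixes it. Consider a step with active set $S$ from a point of type $w\in\mathcal V$.

For $i\in S$, the entry $(w,i)$ moves from zero to $-g_e/L_e\in J_e$, where $e=(w,i)$. An entry $e\in M(w)$ in an active layer undergoes the map $x\mapsto x/2-g_e/L_e$, which preserves $J_e$. No other entry changes. So the new point has type $(w,S)$.

Let $v_k$ be the realized history after $k$ steps. If $v_K\in\mathcal V$, induction shows that every $X^k$ has type $v_k$, and the run fails. Success thus implies
$$\frac\Delta2<D(v_K)\le4\varepsilon^2Z+\frac\Delta4,\qquad Z=\sum_{k<K}\frac{\mathbb 1[i(v_k)\in S^k]}{L_{i(v_k)}},$$
and hence $Z>T/16$.

Given $v_k$, the $k$th term of $Z$ has mean $\min_iQ_i^k/L_i$. So $\mathbb EZ=\mathbb EA$, and Markov's inequality gives the first bound.

For the second, retain the $k$th term of $Z$ only if $\sum_{u\le k}\min_iQ_i^u/L_i\le tT$. This condition is determined by $v_k$, so the truncated sum has mean at most $tT$. It equals $Z$ on the event $\{A\le tT\}$. Markov's inequality again applies. ∎

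*Proof of Corollary 4.6.* Theorem 4.5(ii) gives $\mathbb EA\ge T/32$. Write $A_k=\min_lQ_l^k/L_l$, and note that $A_k\le\min\{Q_i^k/L_i,1/L_{\max}\}$.

(a) At multiples of $h$, use $A_k\le Q_i^k/L_i$. The expected sum of $Q_i^k$ over these steps is $\mathbb E[N_i]/h$. At all other steps $Q_i^k\in\{0,1\}$, so $A_k\le Q_i^k/L_{\max}$. Hence
$$\frac T{32}\le\mathbb E[N_i]\Big(\frac1{hL_i}+\frac1{L_{\max}}\Big),$$
which proves (a).

(b) Let $M=L_{\max}/L_i$. The case $M=1$ is trivial, so assume $M>1$. Convexity of $2^u$ on $[0,\log_2M]$ gives $\min\{M,2^u\}\le1+uM/\log_2M$ for all $u\ge0$. With $q=Q_i^k$ and $u=\log_2(1/q)$, this yields
$$A_k\le\frac q{L_{\max}}+\frac{q\log_2(1/q)}{L_i\log_2M},$$
which also holds for $q=0$.

By the chain rule, the entropy $H$ of the schedule is at least $\sum_k\mathbb E[Q_i^k\log_2(1/Q_i^k)]$. Therefore
$$\frac T{32}\le\frac{\mathbb E[N_i]}{L_{\max}}+\frac H{L_i\log_2M},$$
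which proves (b). ∎

## D Useful Facts

In any norm, $\langle M,M^\sharp\rangle=\|M^\sharp\|^2=\|M\|_\star^2$.

> **Lemma D.1.** Let $f\in\mathcal F_\rho$, and let $X^+$ result from one step of Algorithm 1 at $X$ with active set $S$. Then
> $$\sum_{i\in S}\frac{\|\nabla_if(X)\|_{(i)\star}^2}{L_i}\le2\big(f(X)-f(X^+)\big). \tag{4}$$
> If $\rho<\infty$, then also
> $$\sum_{i=1}^b\frac{\|\nabla_if(X^+)-\nabla_if(X)\|_{(i)\star}^2}{L_i}\le6\rho\big(f(X)-f(X^+)\big). \tag{5}$$

*Proof.* Let $\Gamma=X^+-X$. Both $-\langle\nabla f(X),\Gamma\rangle$ and $\|\Gamma\|_L^2$ equal the left side of (4). So (4) follows from the right inequality in (1).

For any $Z$, bound $f(X^++Z)$ from below around $X^+$ and from above around $X$. Using $\frac12\|\Gamma+Z\|_L^2\le\|\Gamma\|_L^2+\|Z\|_L^2$, we obtain
$$f(X^+)+\langle\nabla f(X^+),Z\rangle-\tfrac\rho2\|Z\|_L^2\le f(X)+\langle\nabla f(X),Z\rangle+\|Z\|_L^2 .$$
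Equivalently,
$$\langle\nabla f(X^+)-\nabla f(X),Z\rangle-(1+\tfrac\rho2)\|Z\|_L^2\le f(X)-f(X^+).$$
The supremum of the left side over $Z$ is the left side of (5) divided by $4+2\rho$. Since $4+2\rho\le6\rho$, this proves (5). ∎
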